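# Sharp Smoothness Thresholds for Probability-One Homotopy Methods for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality for a mapping $F$ on a convex, possibly unbounded set $X=\{x\in R^n: g(x)\le 0\}$, under Slater's condition and a standard condition at infinity. Homotopy methods obtain a smooth path to a solution from Sard's theorem, which fails in the Hölder classes $C^r$, $r<2$. For $F\in C^r$ and $g\in C^{r+1}$, we show that the combined homotopy of Xu, Yu and Feng still has such a path from almost every starting point if $r\ge 3/2$. On some sets this is false for every $r<3/2$. With a random positive definite matrix in the homotopy, or on the nonnegative orthant, $r>4/3$ is enough. For $n\ge2$ and $r<4/3$, every random homotopy $F(x)=P(x,\mu)$ fails on some $F\in C^r$, provided that $P$ is $C^2$, independent of $F$, and regular on one smooth problem. The case $r=4/3$ is left open.

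**Key words:** Homotopy method, Parametrized Sard theorem, Hölder class, Variational inequality

## 1. Introduction

For a closed convex set $X\subset R^n$ and a mapping $F:X\to R^n$, the variational inequality $\mathrm{VI}(X,F)$ asks for $x^*\in X$ with

$$(x-x^*)^TF(x^*)\ge 0,\quad \forall x\in X. \tag{1}$$

We take $X=\{x:g(x)\le0\}$, where $g=(g_1,\dots,g_m)^T$ has convex components, and put $X^0=\{x:g(x)<0\}$. The case $m=0$, $X=R^n$, is allowed.

Probability-one homotopy methods go back to Kellogg, Li and Yorke [1] and to Chow, Mallet-Paret and Yorke [2]. The problem is joined to a trivial one that depends on a random starting point. By the parametrized Sard theorem, the intermediate solutions almost surely form smooth curves, which can be traced numerically. Lin and Li [3] did this for (1) with bounded $X$. Xu, Yu and Feng [4] treated unbounded $X$ by the case $A=I$ of the homotopy

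$$H(x,y,\mu)=\begin{pmatrix}(1-\mu)(F(x)+\nabla g(x)y)+\mu A(x-x^0)\\ Yg(x)-\mu Y^0g(x^0)\end{pmatrix}=0. \tag{2}$$

Here $x^0\in X^0$, $y^0\in R^m_{++}$, $Y=\mathrm{diag}(y)$, and $A$ is symmetric positive definite.

Other work weakens the condition at infinity [5], or replaces a nonsmooth mapping by smooth approximations [6]. When $F$ itself is used, the smoothness required of a general $F$ has, to our knowledge, stayed where Sard's theorem [7] put it. The hypothesis of [4] reads $F\in C^r$, $r>1$, and for integer $r$ this is what Sard's theorem needs. Bates [8] showed that a Lipschitz Jacobian suffices. For real $r<2$, however, examples of Whitney's type [9, 10] show that Sard's theorem is false for mappings $R^{n+1}\to R^n$.

This paper determines what happens for $1<r<2$, apart from one borderline case. Assume $g\in C^{r+1}$, Slater's condition, and the condition at infinity of [4].

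- The homotopy of [4] has a smooth path to a solution, almost surely, when $r\ge3/2$ (Theorem 3.1). For $r<3/2$ there are problems with no piecewise smooth path from any starting point in a prescribed ball (Theorem 3.2).
- If $A$ is also random, $r>4/3$ suffices. For complementarity problems the random multiplier $y^0$ already has this effect (Theorem 3.1).
- For $n\ge2$, no randomization of the form $F(x)=P(x,\mu)$ goes below $4/3$, if $P$ is $C^2$, independent of $F$, and regular on one smooth problem (Theorem 3.3).

The gain is possible because the mapping to which Sard's theorem is applied is rough only in $x$. If, for each fixed $x$, singularity imposes $j$ conditions on $\mu$ and the remaining parameters, then any exponent above $1+1/(j+1)$ suffices. The same argument shows that $2-2/(d+2)$ is the critical exponent for almost sure transversality of mappings $R^{k+d}\to R^k$ (Corollary 3.3).

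Several ideas are borrowed. Randomness in the derivative underlies the Bulinskaya lemmas for $C^2$ random fields [11], and it is used in [12] to control homotopy paths of mappings with Lipschitz Jacobian. The use of density points at a critical exponent is from [8]. Our counterexamples descend from [9]. They are made robust by a covering property that reproduces itself under rescaling, as for blenders [13] and stable intersections of Cantor sets [14]; in [14] the covering is also found at random.

Section 2 eliminates the multipliers and collects known tools. Section 3 states and proves the theorems and ends with three corollaries.

## 2. Preliminary Lemmas

For $r=1+\alpha$ with $0<\alpha<1$, a mapping is $C^r$ if its derivative is locally $\alpha$-Hölder, and $C^{r+1}$ if its derivative is $C^r$. A point is *critical* if the derivative there is not onto. For a set $S$, we write $|S|$ for outer Lebesgue measure and $\mathcal H^s(S)$ for Hausdorff measure. The closed ball is $\mathbb B(p,\delta)$.

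A continuous curve is a *piecewise smooth path* if, on each compact parameter interval, it consists of finitely many $C^1$ arcs with nonzero derivative, end points included.

We consider $H$ on $X^0\times R^m_{++}\times(0,1]$. Put

$$w_i=-y_i^0g_i(x^0)>0,\qquad B(x)=-\sum_{i}w_i\frac{\nabla g_i(x)}{g_i(x)},$$

$$\Phi(x,\mu)=Ax+\frac{1-\mu}{\mu}F(x)+(1-\mu)B(x). \tag{3}$$

The change of parameters $(x^0,y^0)\mapsto(x^0,w)$ is a diffeomorphism, so it preserves null sets.

**LEMMA 2.1.** *We have $H=0$ if and only if $y_i=-\mu w_i/g_i(x)$ for all $i$ and $\Phi(x,\mu)=Ax^0$. Zero is a regular value of $H$ if and only if $Ax^0$ is a regular value of $\Phi$.*

*Proof.* The second block of (2) has an invertible derivative in $y$. Solve it for $y$, substitute in the first block, and divide by $\mu$. □

**LEMMA 2.2** (cf. [10]). *Let $K$ be a compact set of critical points of a $C^{1+\alpha}$ mapping $\Psi$ with values in $R^k$. If $S\subset K$ and $\mathcal H^{k+\alpha}(S)=0$, then $|\Psi(S)|=0$.*

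*Proof.* By Taylor's formula, the image of a subset of $K$ of small diameter $\delta$ has diameter $O(\delta)$ and lies within $O(\delta^{1+\alpha})$ of a hyperplane. Its measure is $O(\delta^{k+\alpha})$. □

**LEMMA 2.3** (See [7]). *The critical values of a $C^1$ mapping from an open subset of $R^n$ to $R^n$ form a null set.*

We use the standard facts on dimensions of fibres and images of semialgebraic sets [15, Chapter 4], and the following consequence of cell decomposition.

**LEMMA 2.4.** *Let $\mathcal S$ be a semialgebraic set of pairs $(J,\theta)$ whose fibres $\{\theta:(J,\theta)\in\mathcal S\}$ all have codimension at least $j$. Then $\mathcal S$ is a countable union of compact sets, on each of which some $j$ coordinates of $\theta$ are Lipschitz functions of $J$ and the other coordinates of $\theta$.*

*Proof.* Decompose $\mathcal S$ into $C^1$ cells, listing the coordinates of $J$ first [15, Chapters 3 and 7]. Each cell is the graph of a $C^1$ mapping over an open subset of a coordinate subspace. The dimension of its nonempty fibres is the number of free coordinates of $\theta$, so at least $j$ coordinates of $\theta$ are dependent. Write the open set as a countable union of closed cubes. □

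## 3. Main Results

We use the following conditions.

(A) The $g_i$ are convex $C^{r+1}$ functions and $X^0\ne\emptyset$.

(B) $F$ is continuous on $X$ and $C^r$ on $X^0$.

(C) For some $z^0\in X$, the set $\{x\in X:(x-z^0)^TF(x)<0\}$ is bounded.

Condition (C) is the one in [4]. The linear independence of active gradients assumed there is not needed.

We say that (2) *succeeds* if all of the following hold:

- zero is a regular value of $H$;
- the component of $H^{-1}(0)$ through $(x^0,y^0,1)$ is a bounded $C^1$ curve along which $\mu\to0$;
- the $x$-component of each of its limit points at $\mu=0$ solves (1).

**THEOREM 3.1.** *Suppose that* (A), (B) *and* (C) *hold.*

(1) *If $r\ge3/2$ and $A=I$, the homotopy succeeds for almost all $(x^0,y^0)$.*

(2) *If $r>4/3$, it succeeds for almost all $(x^0,y^0,A)$.*

(3) *If $r>4/3$, $g(x)=-x$ and $A=I$, it succeeds for almost all $(x^0,y^0)$.*

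**THEOREM 3.2.** *Let $0\le m\le n-2$ and $g(x)=-(x_{n-m+1},\dots,x_n)^T$. Let $1<r<3/2$, $A=I$ and $R_0>0$. There is an $F$ satisfying* (B) *and* (C) *with the following property. For every $x^0\in X^0$ with $\|x^0\|\le R_0$ and every $y^0$, the set $H^{-1}(0)$ contains no piecewise smooth path from $(x^0,y^0,1)$ along which $\mu\to0$.*

**DEFINITION 3.1.** Let $U\subset R^n$ be open, $\Delta$ an open interval, and $F_0\in C^2(U,R^n)$. A mapping $P\in C^2(U\times\Delta,R^n)$ is *regular for $F_0$* if:

- for each $\mu\in\Delta$, the equation $F_0(x)=P(x,\mu)$ has exactly one solution $x_P(\mu)$;
- $D_x(F_0-P)$ is nonsingular at these solutions;
- $x_P$ is not constant.

The space $C^2(U\times\Delta,R^n)$ has the topology of $C^2$ convergence on compact sets.

**THEOREM 3.3.** *Let $n\ge2$ and $1<r<4/3$. Let $\mathcal K$ be a compact set of mappings that are regular for $F_0$. There is an $F\in C^r(U,R^n)$, with $F-F_0$ compactly supported and as small as desired in the uniform norm, such that for no $P\in\mathcal K$ does the set*

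$$\{(x,\mu):F(x)=P(x,\mu)\}$$

*contain a piecewise smooth path on which $\mu$ takes every value in $\Delta$.*

Borel probability measures on $C^2(U\times\Delta,R^n)$ are tight. So if a random $P$ is almost surely regular for $F_0$, a suitable $F\in C^r$ makes it fail with probability as close to one as desired.

The proofs need four lemmas. The first replaces the parametrized Sard theorem.

Let $U\subset R^n$ be open and $f\in C^{1+\alpha}(U,R^p)$. Let $\Omega\subset R^l\times R^N$ be open and semialgebraic, and let $\Lambda$ be a $k\times p$ matrix of rational functions without poles in $\Omega$. Put

$$\Psi_t(x,s)=\Lambda(s,t)f(x),\qquad d=n+l-k.$$

Call $x\in U$ *$j$-regular* if the semialgebraic set

$$\{(s,t)\in\Omega:(x,s)\text{ is critical for }\Psi_t\}$$

has codimension at least $j$ in $R^{l+N}$.

**LEMMA 3.1.** *Suppose that either*

(i) *$(j+1)\alpha>d$, or*

(ii) *$k=n$, $l=1$, $N=0$, $j=1$ and $\alpha=1/2$.*

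*Then, for almost all $(a,t)$, the mapping $\Psi_t$ has no critical point $(x,s)$ with value $a$ and with $x$ $j$-regular.*

*Proof.* Write $\theta=(s,t)$. Criticality is a semialgebraic condition on $\theta$ and $J=(f(x),Df(x))$, and $j$-regularity is a semialgebraic condition on $J$. By Lemma 2.4, the critical pairs $(x,\theta)$ with $j$-regular $x$ form a countable union of compact sets $K$ of the following kind. There is a splitting $\theta=(\theta',\theta'')$, with $\theta'\in R^j$, such that on $K$

$$\|\theta'-\tilde\theta'\|\le C(\|x-\tilde x\|^\alpha+\|\theta''-\tilde\theta''\|).$$

The part of $K$ over a cube of side $\delta\le1$ in $R^n$ is therefore covered by $C\delta^{-(l+N-j)}\delta^{-j(1-\alpha)}$ cubes of side $\delta$. Hence

$$\mathcal H^{\,n+l+N-j\alpha}(K\cap(E\times\Omega))\le C|E|\quad\text{for every }E\subset R^n. \tag{4}$$

The points of $K$ are critical for $(x,s,t)\mapsto(\Psi_t(x,s),t)\in R^{k+N}$. In case (i), estimate (4) gives $\mathcal H^{k+N+\alpha}(K)=0$, and Lemma 2.2 finishes the proof.

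In case (ii), $K$ is the graph of a $1/2$-Hölder function $\sigma$ on a compact set $E$, and $\mathcal H^{n+1/2}(K)<\infty$. By (4) and Lemma 2.2, we may discard the part of $K$ over a null set. Let $K'$ be the part over the density points of $E$. We shall prove that

$$|\Psi(K\cap\mathbb B(p_0,\delta))|=o(\delta^{n+1/2})\quad\text{for each }p_0=(x_0,s_0)\in K'. \tag{5}$$

This suffices. Given $\varepsilon>0$, let $K_i$ be the set of $p_0\in K'$ at which the left side is at most $\varepsilon\delta^{n+1/2}$ for all $\delta\le1/i$. Then $|\Psi(K_i)|\le C\varepsilon\mathcal H^{n+1/2}(K)$, and the sets $K_i$ increase to $K'$. So $|\Psi(K')|=0$.

Let $M=D\Psi(p_0)$. If $M$ has rank at most $n-2$, Taylor's formula bounds the left side of (5) by $C\delta^{n+1}$. Suppose that the rank is $n-1$, and let $\nu$ be a unit vector with $\nu^TM=0$. Since $\ker M$ has dimension two, it contains a unit vector $\tau$ with

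$$\nu^T\,\partial_sD\Psi(p_0)\,\tau=0. \tag{6}$$

Take $x\in E$ with $\|x-x_0\|\le3\delta$, and put $M'=D\Psi(x,\sigma(x))$. Because $D\Psi$ is smooth in $s$, we have $M'-M=O(\delta^{1/2})$ and

$$M'=D\Psi(x,s_0)+(\sigma(x)-s_0)\,\partial_sD\Psi(p_0)+O(\delta). \tag{7}$$

The matrix $M'$ has a unit left null vector $\nu'$. Since $\nu'^TM=O(\delta^{1/2})$, we can choose its sign so that $\nu'-\nu=O(\delta^{1/2})$. Then

$$\nu^TM'\tau=(\nu-\nu')^T(M'-M)\tau=O(\delta).$$

With (6) and (7), this gives $\nu^TD\Psi(x,s_0)\tau=O(\delta)$. As $x_0$ is a density point, every point of $\mathbb B(x_0,2\delta)$ is within $o(\delta)$ of $E$. Therefore

$$\nu^TD\Psi\,\tau=o(\delta^{1/2})\quad\text{uniformly on }\mathbb B(p_0,2\delta). \tag{8}$$

Let $T_\delta$ be the linear mapping that multiplies $\nu$ by $\delta^{-3/2}$ and $\nu^\perp$ by $\delta^{-1}$. Set

$$\Psi^\delta(\zeta)=T_\delta\big(\Psi(p_0+\delta\zeta)-\Psi(p_0)\big),\qquad\|\zeta\|\le2.$$

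These mappings are bounded in $C^{3/2}$. By (8) and $M\tau=0$, we have $D\Psi^\delta\tau\to0$ uniformly. Thus each sequence $\delta\to0$ has a subsequence along which $\Psi^\delta$ converges in $C^1$ to a mapping $\Psi^0$ that is constant in the direction $\tau$.

Such a $\Psi^0$ depends on only $n$ variables. By Lemma 2.3, its critical values over the closed unit ball form a compact null set. Along the subsequence, the corresponding critical values of $\Psi^\delta$ eventually lie in any given neighbourhood of that set, so their measure tends to zero. Since $\det T_\delta=\delta^{-n-1/2}$, this proves (5). □

**LEMMA 3.2.** *Under* (A) *and* (B)*, zero is a regular value of $H$ for almost all parameters in each of the three cases of Theorem 3.1.*

*Proof.* We use Lemma 2.1. The set of bad parameters is $\sigma$-compact, so Fubini's theorem applies to it. From (3),

$$D_x\Phi=A+\frac{1-\mu}{\mu}DF+(1-\mu)DB,\qquad\partial_\mu\Phi=-\mu^{-2}F-B.$$

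No point with $\mu=1$ is critical. We apply Lemma 3.1 with $s=\mu\in(0,1)$ and $d=1$.

*Case (1).* Fix $w$ and take $f=(x,F,B)$. For each $x$, the function $\det D_x\Phi$ is rational in $\mu$ and equals $1$ at $\mu=1$. It has finitely many zeros, so $x$ is $1$-regular. Lemma 3.1(ii) applies.

*Case (2).* Fix $w$, keep the same $f$, and take $t=A$, so that $N=n(n+1)/2$. Write $D\Phi=(A+M,\ b)$, where $M$ and $b$ do not depend on $A$.

Suppose first that $F(x)$ and $B(x)$ are not both zero. Then $b$ vanishes for at most one $\mu$. For that $\mu$, the critical matrices $A$ lie in the hypersurface $\det(A+M)=0$. For any other $\mu$, criticality requires a unit vector $\nu\perp b$ with $A\nu=-M^T\nu$. These vectors form a set of dimension at most $n-2$, and each imposes $n$ independent linear conditions on $A$. So the critical matrices have dimension at most $N-2$. Thus $x$ is $2$-regular, and Lemma 3.1(i) excludes these critical points for almost all $(Ax^0,A)$, hence for almost all $(x^0,A)$.

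It remains to consider the set $E_0=\{F=B=0\}$. There, $\Phi=Ax^0$ means $x=x^0$. At almost every point of $E_0$ we have $DF=DB=0$, so $D_x\Phi=A$ is nonsingular.

*Case (3).* Take $f=(x,F,1/x_1,\dots,1/x_n)$ and $t=w$. Here $B_i=-w_i/x_i$. With $M=I+\frac{1-\mu}{\mu}DF$,

$$D_x\Phi=M+(1-\mu)\,\mathrm{diag}(w_i/x_i^2).$$

The vector

$$b=D_x\Phi\,x-(1-\mu)\partial_\mu\Phi=Mx+(1-\mu)\mu^{-2}F$$

does not depend on $w$. It is rational in $\mu$ and equals $x>0$ at $\mu=1$. So, except for finitely many $\mu$, none of its components vanishes.

For an exceptional $\mu$, the critical $w$ lie in the hypersurface $\det D_x\Phi=0$. For any other $\mu$, let $\nu$ be a unit left null vector of $D\Phi$ whose support has $i_0$ elements. Since $\nu\perp b$, the possible $\nu$ with that support form a set of dimension at most $i_0-2$. The equation $\nu^TD_x\Phi=0$ determines the $i_0$ weights on the support from $\nu$. Hence the critical $w$ have dimension at most $n-2$. Every $x\in X^0$ is $2$-regular, and Lemma 3.1(i) applies. □

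The next lemma follows the boundedness argument of [4].

**LEMMA 3.3.** *Under* (A), (B) *and* (C)*, the homotopy succeeds whenever zero is a regular value of $H$.*

*Proof.* Let $H(x,y,\mu)=0$ and $z\in X$. Multiply the first block of (2) by $(x-z)^T$, and use $(x-z)^T\nabla g_i(x)\ge g_i(x)-g_i(z)$. We obtain

$$\mu(x-z)^TA(x-x^0)+(1-\mu)\big[(x-z)^TF(x)-y^Tg(z)\big]\le\mu(1-\mu)\sum_iw_i. \tag{9}$$

Take $z=z^0$. Either $x$ lies in the bounded set of (C), or $(x-z^0)^TA(x-x^0)\le\sum_iw_i$. So $x$ is bounded.

Taking $z=x^0$ now bounds $y$ for $\mu<1$. At $\mu=1$ the only zero is $(x^0,y^0,1)$. It follows that $-g_i(x)=\mu w_i/y_i\ge c\mu$ for some $c>0$. Hence $H^{-1}(0)\cap\{\mu\ge\delta\}$ is compact for each $\delta>0$.

Since $D_x\Phi=A$ at $\mu=1$, the set $H^{-1}(0)$ is a one-dimensional manifold with exactly one boundary point. The component through that point is a half-open arc that leaves every compact subset, so $\mu\to0$ along it. At a limit point, (9) gives $(x^*-z)^TF(x^*)\le0$ for all $z\in X$. □

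*Proof of Theorem 3.1.* Combine Lemmas 3.2 and 3.3. □

All the counterexamples come from one function, whose graph is tangent to every graph in a large family. Write $z=(u,v)\in R^d\times R$ and $Q=[-1,1]^{d+1}$.

**LEMMA 3.4.** *Let $V\subset R^{d+1}$ be a subspace of dimension $j$. Let $0<\alpha<1$ and $(j+1)\alpha<d$. There is an $h\in C^{1+\alpha}(R^{d+1})$, equal to $v$ outside $Q$, such that the following hold for every $q\in C^2(Q)$ of sufficiently small norm whose gradient lies everywhere in $V$.*

(a) *At some interior point $z^*$ of $Q$, $h=q$ and $\nabla h=\nabla q$.*

(b) *If $d=1$, no piecewise smooth path in $\{z\in Q:h=q\}$ joins the sides $u=-1$ and $u=1$.*

*Proof.* We measure points in the maximum norm, gradients in the $\ell^1$ norm, and Hessians in the corresponding bilinear norm. For a small $\lambda>0$, let $\mathcal Q$ be the class of $q\in C^2(Q)$ with

$$\nabla q\in V,\qquad|q(0)|\le\tfrac1{16},\qquad\|\nabla q(0)\|\le\tfrac1{16},\qquad\|\nabla^2q\|\le\lambda^2.$$

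Such functions satisfy $|q|<1/4$ and $\|\nabla q\|\le1/8$ on $Q$.

*Step 1: a covering.* To each $u\in6\lambda Z^d\cap[-\frac14,\frac14]^d$ attach a column of centres $(u,v)$, with

$$v\in(\theta_u+20\lambda Z)\cap[-\tfrac14,\tfrac14],$$

and a slope $p_u$. Choose $\theta_u$ uniformly in $[0,20\lambda)$ and $p_u$ uniformly in the unit ball of $V$, all independently. List the centres as $z_i=(u_i,v_i)$, and let $p_i$ be the slope of the column of $z_i$.

We claim that, for small $\lambda$, some outcome has this property: for every $q\in\mathcal Q$ there is an $i$ with

$$|q(z_i)-v_i|\le\lambda^{1+\alpha}/16,\qquad\|\nabla q(z_i)-p_i\|\le\lambda^\alpha/16. \tag{10}$$

Fix an affine $q\in\mathcal Q$. On the axis of each column, $v-q$ has slope at most $2$ and vanishes at a point with $|v|\le1/8$. A centre falls within $\lambda^{1+\alpha}/64$ of that point with probability $\lambda^\alpha/640$. The slope falls within $\lambda^\alpha/32$ of $\nabla q$ with probability $(\lambda^\alpha/32)^j$.

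There are at least $c\lambda^{-d}$ columns. So (10), with $32$ in place of $16$, fails for every $i$ with probability at most

$$\exp(-c'\lambda^{(j+1)\alpha-d}).$$

There is a set of $O(\lambda^{-2j-2})$ affine members of $\mathcal Q$ such that every member of $\mathcal Q$ is within $O(\lambda^2)$ of one of them in $C^1(Q)$. Since $\lambda^2=o(\lambda^{1+\alpha})$, a union bound proves the claim. Fix such a $\lambda$ and such an outcome.

*Step 2: the function.* Put $\ell_i(z)=v_i+p_i^T(z-z_i)$ and $Q_i=z_i+\lambda Q$. The doubled cubes $z_i+2\lambda Q$ are disjoint. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $Q$ and supported in $2Q$.

If $d>1$, let $\psi=0$. If $d=1$, let $\psi$ be smooth and supported in the interior of $Q\cap\{u\ge1/2\}$, with $|\psi|\le1$, such that:

- $\psi(2/3,v)\le0$ for all $v$, with value $-1$ for $|v|\le1/2$;
- $\psi(5/6,v)\ge0$ for all $v$, with value $1$ for $|v|\le1/2$.

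Define

$$\varphi(z)=\psi(z)+\sum_i\chi\Big(\frac{z-z_i}{\lambda}\Big)\big(\ell_i(z)+\lambda^\alpha(v-v_i)-v\big),$$

$$(\mathcal T\varphi)(z)=\lambda^{1+\alpha}\sum_i\varphi\Big(\frac{z-z_i}{\lambda}\Big),\qquad h=v+\sum_{k\ge0}\mathcal T^k\varphi.$$

The function $\varphi$ is smooth, is supported inside $Q$, and satisfies $|\varphi|\le1$. Hence $\mathcal T^k\varphi$ is bounded by $\lambda^{k(1+\alpha)}$, its gradient by $C\lambda^{k\alpha}$, and its Hessian by $C\lambda^{k(\alpha-1)}$. Since

$$\sum_k\min\big(\lambda^{k\alpha},\ \delta\lambda^{k(\alpha-1)}\big)\le C\delta^\alpha,$$

we have $h\in C^{1+\alpha}$. Moreover $|h-v|\le2$ everywhere, $h=v+\varphi$ outside the cubes $Q_i$, and

$$h(z_i+\lambda\zeta)=\ell_i(z_i+\lambda\zeta)+\lambda^{1+\alpha}h(\zeta),\qquad\zeta\in Q. \tag{11}$$

On each doubled cube, $|h-v|\le4\lambda+2\lambda^{1+\alpha}\le6\lambda$.

*Step 3: rescaling.* Given $q\in\mathcal Q$, choose $i$ by (10) and put

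$$\tilde q(\zeta)=\lambda^{-1-\alpha}(q-\ell_i)(z_i+\lambda\zeta).$$

Then $\tilde q\in\mathcal Q$, and $|\tilde q|<1$ on $2Q$. By (11),

$$(h-q)(z_i+\lambda\zeta)=\lambda^{1+\alpha}(h-\tilde q)(\zeta),\qquad\zeta\in Q.$$

Repeating this gives nested cubes $Q^{(k)}$ of side $2\lambda^k$, which shrink to an interior point $z^*=(u^*,v^*)$. On $Q^{(k)}$, both $h-q$ and its gradient are $O(\lambda^{k\alpha})$. This proves (a).

*Step 4: the zeros are confined.* Let $z\in Q$ satisfy $\|u-u_i\|\le\lambda$ and $v-v_i>\lambda$. By (10) and $\|\nabla q\|\le1/8$,

$$v-q(z)\ge\tfrac12(v-v_i).$$

It follows that $h(z)>q(z)$ in each of the three possible cases.

- If $z$ lies in no doubled cube, then $h(z)=v$.
- If $z$ lies in the doubled cube of another centre, that centre is in the same column. Then $v-v_i\ge18\lambda$, so $h-q\ge9\lambda-6\lambda$.
- If $z\in z_i+2\lambda Q$, then $h(z)$ is a convex combination of $v$ and $\ell_i(z)+\lambda^\alpha(v-v_i)$. The latter exceeds $q(z)$ because $|\tilde q|<1$.

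In the same way, $h<q$ when $v-v_i<-\lambda$. By induction, every zero of $h-q$ in $Q$ whose $u$-coordinate lies in the projection of $Q^{(k)}$ belongs to $Q^{(k)}$.

*Step 5: there is no tangent.* Let $d=1$, and suppose that a path as in (b) runs from $u=-1$ to $u=1$. Let $t^*$ be the last time at which $u=u^*$. By Step 4, the path is then at $z^*$.

In the rescaled coordinates of $Q^{(k)}$, the point $z^*$ has $|u|,|v|\le1/3$. By the choice of $\psi$, zeros on the line $u=2/3$ have $v>1/2$, and zeros on $u=5/6$ have $v<-1/2$. The first times after $t^*$ at which the path meets these two lines tend to $t^*$ as $k\to\infty$. By Step 4, the meeting points lie in $Q^{(k)}$.

The chords from $z^*$ to these points go to the right, with slopes at least $1/7$ and at most $-1/7$, respectively. The right derivative at $t^*$ therefore satisfies

$$\dot u\ge0,\qquad\dot v\ge\dot u/7,\qquad\dot v\le-\dot u/7.$$

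It must vanish, which is a contradiction. □

*Proof of Theorem 3.2.* First let $n=2$ and $m=0$. Take $h$ from Lemma 3.4 with $d=1$, $V=R\times\{0\}$ and $\alpha=r-1<1/2$. Let $L>10+\sup|\partial_uh|$. Choose a smooth $\beta\ge L-3$ with $\beta(v)=L+v$ for $|v|\le2$. Then

$$\Theta(u,v)=\big(L+v,\ h(u,v)+u\beta(v)\big)$$

is a $C^r$ diffeomorphism of the plane. Define $G$ by

$$G(\Theta(u,v))=\big(-u,\ h(u,v)-u^2\big),$$

and put $W=[-2,2]^2$.

Outside $\Theta(Q)$, the mapping $G$ has no zeros and agrees with the mapping obtained by using $v$ in place of $h$. That mapping is a composition of two orientation-reversing diffeomorphisms of the plane. So $G$ has winding number one on large circles. We may therefore change $G$ smoothly outside a large disc containing $\Theta(W)$, without creating zeros, so that $G(x)=2x$ for large $\|x\|$.

Put $F(x)=G(x)-x$. Then $F(x)=x$ for large $\|x\|$, so (C) holds.

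With $s=(1-\mu)/\mu$ and $a=x^0$, the homotopy equation is $x+sF(x)=a$. On $\Theta(W)$ we have $F=-(L+u+v)(1,u)^T$, and the equation becomes

$$h(u,v)=a_2-a_1u,\qquad s=1-\frac{u+a_1}{L+u+v}. \tag{12}$$

Let $\|a\|$ be small. Solutions of (12) in $W$ have $|v|\le1$ and $1/2<s<2$. They meet $\partial W$ only at $u=2$, where $s<1$, and at $u=-2$, where $s>1$. Outside the interior of $\Theta(W)$ no solution has $s=1$, because $\|G\|$ is bounded away from zero there.

Define a function $\bar u$ on the solution set as follows. On $\Theta(W)$ let $\bar u=u$. Elsewhere let $\bar u=2$ if $s<1$ and $\bar u=-2$ if $s>1$. By the preceding paragraph, $\bar u$ is continuous. It equals $2$ at the starting point and $-2$ when $s>2$.

Hence any path from the starting point with $\mu\to0$ contains a subpath that crosses $\Theta(Q)$ from $u=1$ to $u=-1$. On this subpath, $x$ and $\mu$ are $C^1$ functions of $(u,v)$. If the path were piecewise smooth, its projection to $(u,v)$ would be piecewise smooth too. This contradicts Lemma 3.4(b) for $q=a_2-a_1u$.

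Replacing $F$ by $\rho F(\cdot/\rho)$ with large $\rho$ covers all $\|a\|\le R_0$.

For general $n$, use this mapping in the first two coordinates and put $F_i(x)=x_i$ for $i\ge3$. Then $x^TF(x)\ge\|x\|^2-C$, so (C) holds with $z^0=0$. The additional equations in (2) determine $x_3,\dots,x_n$ and $y$ as smooth functions of $\mu$, and the same contradiction follows. □

*Proof of Theorem 3.3.*

*Step 1: a local obstacle.* Take $h$ from Lemma 3.4 with $d=1$, $V=R^2$ and $\alpha=r-1<1/3$. Write $\zeta=(u,v,\xi)\in R\times R\times R^{n-2}$. Let $\kappa$ be a smooth cutoff equal to $1$ on $[-1,1]^{n-2}$ and supported in $[-2,2]^{n-2}$. Put

$$b(\zeta)=\kappa(\xi)\,(h(u,v)-v)\,e_2.$$

On $[-3,3]^n\times[-4,4]$, consider

$$\zeta+b(\zeta)-te_1=E(\zeta,t),\qquad\|E\|_{C^2}\le\eta. \tag{13}$$

For small $\eta$, the contraction principle solves all equations of (13) except the second, uniquely, as $(\xi,t)=\omega(u,v)$. The mapping $\omega$ is $C^2$-close to $(0,u)$. The second equation then reads

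$$h=q,\qquad q(u,v)=E_2(u,v,\omega(u,v)),\qquad\|q\|_{C^2}\le C\eta.$$

Its solutions have $|v|\le1$. A piecewise smooth path of solutions of (13) from $t=-2$ to $t=2$ would thus project to one that crosses $Q$. By Lemma 3.4(b), we can fix $\eta$ so that there is no such path.

*Step 2: placing an obstacle on a branch.* Put $H_P=F_0-P$. By the implicit function theorem, $x_P(\mu)$ and its first two derivatives depend continuously on $(P,\mu)\in\mathcal K\times\Delta$.

Given $P_0\in\mathcal K$, choose $\mu_0$ with $\dot x_{P_0}(\mu_0)\ne0$. At the corresponding point $\partial_\mu H_{P_0}\ne0$. So there are invertible matrices $S,T$ with

$$T\,D_xH_{P_0}\,S=I,\qquad T\,\partial_\mu H_{P_0}=-e_1$$

at that point. By continuity and Taylor's formula, there are a neighbourhood $\mathcal N$ of $P_0$ in $\mathcal K$, a compact interval $\Delta_0$ around $\mu_0$, and $\rho>0$ with two properties.

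First, the arcs $x_P(\Delta_0)$, $P\in\mathcal N$, have diameter at least $\rho$. Second, for all small $\varepsilon$, if

$$P\in\mathcal N,\qquad\mu_1\in\Delta_0,\qquad\|c-x_P(\mu_1)\|\le\rho\varepsilon, \tag{14}$$

then on the box of Step 1

$$\varepsilon^{-1}TH_P(c+\varepsilon S\zeta,\ \mu_1+\varepsilon t)=\zeta-te_1-E(\zeta,t),\qquad\|E\|_{C^2}\le\eta. \tag{15}$$

Cover $\mathcal K$ by finitely many such $\mathcal N$, and use the smallest $\rho$. Call each quadruple $(\mathcal N,\Delta_0,S,T)$ a *type*. Let $U_1\subset U$ be a compact neighbourhood of all their arcs, and let $\Delta_1\subset\Delta$ be a compact neighbourhood of their intervals. Uniqueness, nonsingularity and compactness give a $\gamma>0$ with

$$\|H_P(x,\mu)\|\ge\gamma\|x-x_P(\mu)\|\quad\text{for }(P,x,\mu)\in\mathcal K\times U_1\times\Delta_1. \tag{16}$$

An *obstacle* of a given type with centre $c$ is the mapping

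$$x\mapsto\varepsilon T^{-1}b\big(S^{-1}(x-c)/\varepsilon\big).$$

It is supported in the chart $c+\varepsilon S[-3,3]^n$. Choose $C_0$, independent of $\varepsilon$, such that $C_0\varepsilon$ bounds the size of each obstacle and the radius of its chart. Take it large enough that also $\|x_P(\mu)-c\|\le C_0\varepsilon$ whenever (14) holds and $|\mu-\mu_1|\le2\varepsilon$. Fix $L>2C_0+C_0/\gamma$.

Let $F$ be $F_0$ plus finitely many obstacles whose centres are at least $L\varepsilon$ apart and whose charts lie in $U_1$. Then $F\in C^r$ and $\|F-F_0\|\le C_0\varepsilon$.

Suppose that $P$ satisfies (14) for the centre and type of one of these obstacles, and let $|\mu-\mu_1|\le2\varepsilon$. On the other charts, (16) gives $\|H_P\|>C_0\varepsilon$, so $F=P$ has no solution there. Outside all charts, the only possible solution is $x_P(\mu)$. But $x_P(\mu)$ lies in the chart at $c$, by (15) and the contraction principle. So all solutions lie in that chart, where the equation is (13). By Step 1, no piecewise smooth path crosses this range of $\mu$.

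*Step 3: meeting every branch.* Tile $R^n$ by cubes of side $L\varepsilon$. In each cube, independently choose a uniform point, a uniform type and a fair coin. Keep the point if its coin shows heads, the coins of all adjacent cubes show tails, and its chart lies in $U_1$. Kept points are at least $L\varepsilon$ apart.

For small $\varepsilon$, a ball of radius $\rho\varepsilon/2$ centred on one of the arcs contains a kept point of a prescribed type with probability at least some $p_0>0$, independent of $\varepsilon$. Each arc contains at least $c_1/\varepsilon$ points so far apart that these events are independent. So, except with probability $e^{-c_2/\varepsilon}$, a given arc passes within $\rho\varepsilon/2$ of a kept point of its type.

The parametrized arcs of each type are bounded in $C^2$. Record their values, to within a small multiple of $\varepsilon$, on a grid whose mesh is a small multiple of $\varepsilon^{1/2}$. This shows that they have a $\rho\varepsilon/2$-net, in the uniform norm, with

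$$\exp\big(O(\varepsilon^{-1/2}\log(1/\varepsilon))\big)$$

members. For small $\varepsilon$, a union bound gives an outcome in which every $P\in\mathcal K$ satisfies (14) for some kept point and its type. Step 2 completes the proof. □

**COROLLARY 3.1.** *Let $U\subset R^n$ be open and $f\in C^{3/2}(U,R^n)$. For almost every $a$, zero is a regular value of the fixed point homotopy*

$$(1-\mu)(x-f(x))+\mu(x-a),\qquad(x,\mu)\in U\times(0,1],$$

*of* [2]*. For $n\ge2$, the exponent $3/2$ cannot be lowered.*

*Proof.* Apply case (1) in the proof of Lemma 3.2 on $U$, with $F=x-f$ and $B=0$. The last assertion follows from Theorem 3.2 with $m=0$ and Lemma 3.3. □

**COROLLARY 3.2.** *Let $n\ge2$ and $1<r<4/3$. Let the $g_i$ be convex $C^3$ functions with $X^0\ne\emptyset$. For every compact set of parameters $(x^0,y^0,A)$, there is an $F$ satisfying* (B) *and* (C) *for which* (2) *succeeds for none of them. Thus $4/3$ cannot be lowered in parts* (2) *and* (3) *of Theorem 3.1.*

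*Proof.* On $X^0\times(0,1)$, the homotopy is equivalent to $F(x)=P(x,\mu)$ with

$$P(x,\mu)=-\mu B(x)-\frac{\mu}{1-\mu}A(x-x^0).$$

These mappings form a compact family. Take $F_0(x)=x-c$, where $c$ differs from all the given $x^0$.

For fixed $\mu$, the mapping $F_0-P$ is the gradient of a strongly convex function that tends to $+\infty$ at $\partial X$. So it has a unique zero, which is nonsingular. If this zero were constant, the limits $\mu\to1$ and $\mu\to0$ would identify it with both $x^0$ and $c$. Hence $P$ is regular for $F_0$, and Theorem 3.3 applies. The resulting $F$ equals $F_0$ outside a compact subset of $X^0$, so it satisfies (B) and (C). □

**COROLLARY 3.3.** *Let $k,d\ge1$ and $r_d=2-2/(d+2)$.*

(a) *If $r>r_d$ and $f\in C^r(R^{k+d},R^k)$, then zero is a regular value of $f-P$ for almost every affine mapping $P$.*

(b) *If $1<r<r_d$ and $M>0$, there is an $f\in C^r(R^{k+d},R^k)$ such that zero is a critical value of $f-P$ for every $P\in C^2$ whose norm on $[-1,1]^{k+d}$ is at most $M$.*

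*Proof.* (a) Apply Lemma 3.1(i) to $f(x)-Wx$, with $l=0$ and the matrix $W$ as parameter. Matrices of size $k\times(k+d)$ and rank less than $k$ have codimension $d+1$. So $j=d+1$, and the condition is $(d+2)\alpha>d$.

(b) Multiplying $f$ by a constant reduces the claim to small $M$. Take $h$ from Lemma 3.4 with $V=R^{d+1}$, and put $f(z,\xi)=(h(z),\xi)$ for $\xi\in R^{k-1}$. The last $k-1$ equations of $f=P$ define a graph $\xi=\omega(z)$ over $Q$. Apply Lemma 3.4(a) to $q(z)=P_1(z,\omega(z))$. This gives a zero of $f-P$ at which $D(f-P)$ vanishes on the $(d+1)$-dimensional tangent space of the graph. Its rank there is less than $k$. □

**REMARK 3.1.** If $r$ is read as a real number, the smooth path assertion in Theorem 3.1 of [4] is true for $r\ge3/2$ and false in general for $1<r<3/2$. The counterexamples remove the smooth path, but the variational inequality still has a solution.

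**REMARK 3.2.** We have not decided the case $r=4/3$ in parts (2) and (3) of Theorem 3.1, nor the case $r=r_d$ in Corollary 3.3. Theorem 3.3 does not cover methods that replace $F$ by smooth approximations.
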